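\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title{A Short Convergence Proof for\\ Stochastic Variance-Reduced Hamilton Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Zou, Xu and Gu (2018) on stochastic variance-reduced Hamilton Monte Carlo (SVR-HMC) for smooth and strongly log-concave targets. It recovers their $2$-Wasserstein bound, constants included, and their gradient complexity $\tilde O(n+\kappa^2d^{1/2}/\epsilon+\kappa^{4/3}d^{1/3}n^{2/3}/\epsilon^{2/3})$. The proof uses one inequality twice: first to show that the iterates stay bounded, and then to bound the error. It needs no separate energy estimates and no convergence theorem for the diffusion. It covers every step size $\eta\le1/(25\kappa)$, every epoch length and every number of iterations. The same bound also lowers the complexity estimate of SVR-HMC for general log-concave targets.
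\end{abstract}

\section{Introduction}\label{sec:intro}

Many Markov chain Monte Carlo methods sample from a density $\pi\propto e^{-f}$ on $\RR^d$ by discretizing a diffusion. A common choice is the underdamped Langevin dynamics
\begin{align}\label{eq:sde}
\dd X_t=V_t\dd t,\qquad \dd V_t=-\gamma V_t\dd t-u\nabla f(X_t)\dd t+\sqrt{2\gamma u}\dd B_t,
\end{align}
with friction $\gamma>0$, inverse mass $u>0$ and a standard Brownian motion $B_t$. These dynamics preserve the law $\pi\otimes N(0,uI_d)$. Suppose that $f$ is $L$-smooth and $\mu$-strongly convex, and write $\kappa=L/\mu$. \citet{cheng2018} showed that a discretization of \eqref{eq:sde} then reaches accuracy $\epsilon$ in $2$-Wasserstein distance with $\tilde O(\kappa^2d^{1/2}/\epsilon)$ evaluations of $\nabla f$.

In Bayesian learning $f=\frac1n\sum_{i=1}^nf_i$, so one evaluation of $\nabla f$ costs $n$ component gradients. \citet{zou2018} lowered this cost by using the variance-reduced gradient of \citet{johnson2013}. They called the resulting sampler SVR-HMC, and their main theorem bounds its $2$-Wasserstein error.

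The proof of that theorem draws on ten lemmas. It restarts the diffusion at each iterate, so both the discretization error and the gradient variance involve moments of the iterates. These moments are controlled by an energy estimate for the diffusion, a second energy estimate for the algorithm, and a further argument that sharpens the second. The energy bounds grow with time, which limits the number of iterations that the proof covers. This leads us to ask:

\medskip
\noindent\textbf{Can the guarantee for SVR-HMC be proved without a separate stability analysis?}
\medskip

We show that it can. Let $M$ be the largest $L^2$ distance between the algorithm and a stationary solution of \eqref{eq:sde}, and let $S$ be the largest $L^2$ distance between an iterate and its snapshot. The gradient noise adds about $\sqrt{\kappa\eta}\,S$ to the error, where $\eta$ is the step size. By the triangle inequality, $S$ is at most $2M$ plus a moment of $\pi$. Hence the error inequality bounds $M$ itself once $\kappa\eta$ is small. A bound on $M$ is also a bound on the velocities, so $S$ is of order $m\eta$ for epochs of length $m$. Inserting this into the same inequality proves the theorem.

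\medskip
\noindent\textbf{Our Contributions}
\begin{itemize}
\item We prove the main theorem of \citet{zou2018} from three elementary lemmas and one induction. The only property of \eqref{eq:sde} that we import is that it has a solution preserving $\pi\otimes N(0,uI_d)$. We also correct a misprinted definition in the original statement (Remark~\ref{rem:w0}).
\item The proof requires less than the original one. The step size need not shrink with the sample size, the epoch length or the number of iterations.
\item Our bound scales with the second moment of the target. For general log-concave targets this gives complexity $\tilde O(n+d^{9/2}/\epsilon^5+d^3n^{2/3}/\epsilon^{10/3})$ in place of $\tilde O(n+d^{11/2}/\epsilon^6+d^{11/3}n^{2/3}/\epsilon^4)$.
\end{itemize}

\noindent\textbf{Notation}
We write $|x|$ for the Euclidean norm. A random vector $Y$ has law $P(Y)$ and $L^2$ norm $\|Y\|=(\EE|Y|^2)^{1/2}$. The distance $\cW_2(\nu,\nu')$ is the infimum of $\|Y-Y'\|$ over all couplings of $Y\sim\nu$ and $Y'\sim\nu'$. The symbol $\tilde O$ suppresses logarithmic factors, and $a\wedge b=\min\{a,b\}$.

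\section{Related Work}\label{sec:related}

We first recall the techniques that we borrow, and then other analyses of variance-reduced samplers.

The coordinates $(x,x+v)$, the parameters $\gamma=2$ and $u=1/L$, and the synchronous coupling of the Gaussian noise come from \citet{cheng2018}. Measuring the discretization error along a stationary diffusion is also an established idea; see \citet{dk2019} for the overdamped case and \citet{drd2020} for the underdamped case. \citet{sanz2021} made it a general principle for exact gradients: it suffices that the integrator contracts and has a small local error at stationarity. We follow this principle. \citet[Theorem~4.4]{lpw2024} proved that the Euler step of \eqref{eq:sde} contracts, by a block matrix argument, in another norm and with a smaller constant in the rate. We obtain the rate needed here by writing the step as a convex combination of two maps. Our treatment of unbiased gradient noise, and the scalar recursion it produces, follow \citet{dk2019}, as in \citet{zou2018}.

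\citet{chatterji2018} analyzed overdamped samplers with SVRG and SAGA gradients, assuming a Lipschitz Hessian. The later work closest to ours is \citet{hu2021a}. They pointed out the limit on the number of iterations in \citet{zou2018}, and proved a bound for all times for a variant with an exponential integrator and random snapshot times. Their step size is at most of order $1/(\kappa m)$, which adds $n\kappa^2$ to the complexity at batch size one. \citet{hu2021b} improved the dependence on $\epsilon$ with a different discretization. \citet{lu2025} bounded the error of time averages for variance-reduced splitting schemes, assuming bounded third derivatives and bounded moments of the gradient noise. These results concern other samplers. What we add for SVR-HMC is the double use of a single error inequality, which takes the place of the stability analysis. Table~\ref{tab:compare} compares the resulting conditions.

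\begin{table}[ht]
\centering\small
\caption{Conditions used in $2$-Wasserstein analyses of underdamped samplers with SVRG gradients, at batch size one and (mean) epoch length $m$.}\label{tab:compare}
\medskip
\begin{tabular}{llll}
\toprule
Analysis & Sampler & Step size $\eta$ & Iterations $K$\\
\midrule
\citet{zou2018} & SVR-HMC & $\tilde O(\kappa^{-1}\wedge\kappa^{-1/3}m^{-2/3})$ & $O(\kappa^{-1}\eta^{-2})$\\
\citet{hu2021a} & a variant & $O(\kappa^{-1}m^{-1})$ & any\\
This paper & SVR-HMC & at most $1/(25\kappa)$ & any\\
\bottomrule
\end{tabular}
\end{table}

\section{The Algorithm}\label{sec:alg}

We recall SVR-HMC with the parameters of the original theorem, $\gamma=2$ and $u=1/L$, which we keep throughout. Fix a step size $\eta>0$ and an epoch length $m\ge1$, and start from $x_0=v_0=0$. The snapshot at step $k$ is the first iterate of the current epoch, $\tilde x_k=x_{m\lfloor k/m\rfloor}$. Its full gradient is computed once per epoch. Step $k$ draws $i_k$ uniformly from $\{1,\dots,n\}$ and sets
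\begin{align}\label{eq:alg}
\begin{split}
g_k&=\nabla f_{i_k}(x_k)-\nabla f_{i_k}(\tilde x_k)+\nabla f(\tilde x_k),\\
x_{k+1}&=x_k+\eta v_k+\epsilon_k^x,\\
v_{k+1}&=v_k-2\eta v_k-\eta u g_k+\epsilon_k^v .
\end{split}
\end{align}
The pair $(\epsilon_k^x,\epsilon_k^v)$ is a centered Gaussian vector with covariance $\Sigma\otimes I_d$, where
\begin{align}\label{eq:cov}
\Sigma=u\begin{pmatrix}\frac14(4\eta+4e^{-2\eta}-e^{-4\eta}-3)&\frac12(1-e^{-2\eta})^2\\[2pt] \frac12(1-e^{-2\eta})^2&1-e^{-4\eta}\end{pmatrix}
=u\int_0^\eta\begin{pmatrix}1-e^{-2s}\\2e^{-2s}\end{pmatrix}\begin{pmatrix}1-e^{-2s}\\2e^{-2s}\end{pmatrix}^{\!\top}\!\dd s .
\end{align}
All indices and Gaussian pairs are independent. The output after $K$ steps is $x_K$.

\section{Main Theory}\label{sec:theory}

This section states the guarantees. Complete proofs are in Appendices~\ref{app:main} and~\ref{app:lemmas}.

\subsection{Sampling from Strongly Log-concave Distributions}

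Our two assumptions are those of \citet{zou2018}. In particular, the components $f_i$ may be nonconvex.

\begin{assumption}[Smoothness]\label{as:smooth}
Each $f_i$ is differentiable, and $\nabla f_i$ is $L$-Lipschitz.
\end{assumption}

\begin{assumption}[Strong Convexity]\label{as:convex}
The average $f$ is $\mu$-strongly convex for some $\mu>0$.
\end{assumption}

Let $x^*$ minimize $f$, and let $R\ge|x^*|$. The initial error $w_0$ is the $2$-Wasserstein distance from $(x_0,v_0)=(0,0)$ to equilibrium in the coordinates $(x,x+v)$. That is,
\begin{align}\label{eq:w0}
w_0^2=\|X\|^2+\|X+V\|^2=2\|X\|^2+d/L,\qquad (X,V)\sim\pi\otimes N(0,uI_d).
\end{align}
The constants of \citet{zou2018} are
\begin{gather*}
D_1=\Big(\frac{8\eta^2}5+\frac43\Big)U_v+\frac{4U_f}{3L}+\frac{16d\eta}{3L},\qquad
D_2=13U_v+\frac{8U_f}L+\frac{28d\eta}L,\qquad D_3=U_v+4ud,\\
U_v=\frac{80d}\mu+48|x^*|^2+\frac{18d}L,\qquad U_f=21d\kappa+12L|x^*|^2+4d .
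\end{gather*}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:smooth} and~\ref{as:convex} hold, and let $0<\eta\le1/(25\kappa)$. For all $m\ge1$ and $K\ge0$,
\begin{align}\label{eq:main}
\cW_2\big(P(x_K),\pi\big)\le\Big(e^{-K\eta/(2\kappa)}+8\kappa\eta+7\sqrt\kappa\,m\eta^{3/2}\Big)w_0 .
\end{align}
Moreover $13w_0^2\le U_v$, and consequently the bound of \citet{zou2018} holds:
\begin{align}\label{eq:zxg}
\cW_2\big(P(x_K),\pi\big)\le e^{-K\eta/(2\kappa)}w_0+4\eta\kappa\big(2\sqrt{D_1}+\sqrt{D_2}\big)+2\sqrt{\kappa D_3}\,m\eta^{3/2}.
\end{align}
\end{theorem}

\begin{remark}[The step size]
The original theorem assumes $\eta=\tilde O(\kappa^{-1}\wedge\kappa^{-1/3}n^{-2/3})$, and its proof has $m$ in place of $n$. This is a smallness condition with an unspecified constant. We keep only its first part and make the constant explicit. Above our threshold, the second term of \eqref{eq:zxg} is at least $52\kappa\eta w_0>2w_0$, so the bound would exceed twice the initial error.
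\end{remark}

\begin{remark}[The initial error]\label{rem:w0}
Definition \eqref{eq:w0} is the one used in the proof of the original theorem. Its printed statement has $w_0=\cW_2(P(x_0),\pi)$ instead. With that reading \eqref{eq:zxg} is false. Take $d=n=m=1$, $f(x)=(x-2)^2/2$, $L=\mu=1$ and $\eta=1/K$. Taking expectations in \eqref{eq:alg} gives
\[
\cW_2\big(P(x_K),\pi\big)\ge2-\EE x_K=2(1-\eta)^K+2K\eta(1-\eta)^{K-1}\longrightarrow4/e>1.47
\]
as $K\to\infty$, while the right side of \eqref{eq:zxg} would tend to $\sqrt{5/e}<1.36$. The discrepancy is only a constant factor. Lemma~\ref{lem:moments} gives $w_0\le\sqrt3\,\cW_2(P(x_0),\pi)$, so the printed version holds once its first term is multiplied by $\sqrt3$.
\end{remark}

Balancing the three terms of \eqref{eq:main} gives the gradient complexity.

\begin{corollary}\label{cor:complexity}
Let Assumptions~\ref{as:smooth} and~\ref{as:convex} hold, and let $\bar w\ge w_0$ and $0<\epsilon\le\bar w$. Set
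\[
m=n,\qquad\eta=\frac{\epsilon}{25\kappa\bar w}\wedge\Big(\frac{\epsilon}{21\sqrt\kappa\,n\bar w}\Big)^{2/3},\qquad K=\Big\lceil\frac{2\kappa}\eta\log\frac{3\bar w}\epsilon\Big\rceil .
\]
Then $\cW_2(P(x_K),\pi)\le\epsilon$, and the number of component gradients evaluated is
\begin{align}\label{eq:complexity}
O\bigg(n+\Big(\frac{\kappa^2\bar w}\epsilon+\frac{\kappa^{4/3}n^{2/3}\bar w^{2/3}}{\epsilon^{2/3}}\Big)\log\frac{3\bar w}\epsilon\bigg).
\end{align}
One may take $\bar w=\sqrt3(\sqrt{d/\mu}+R)$. With $\mu$ and $R$ treated as constants, as in \citet{zou2018}, this is $\tilde O(n+\kappa^2d^{1/2}/\epsilon+\kappa^{4/3}d^{1/3}n^{2/3}/\epsilon^{2/3})$.
\end{corollary}

\subsection{Sampling from General Log-concave Distributions}

Without strong convexity, \citet{zou2018} follow \citet{dalalyan2017} and run the sampler on the components $f_i+\lambda|x|^2/2$. See \citet{dkrd2022} for a finer study of this regularization with exact gradients. We use the same reduction and the same assumption.

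\begin{assumption}\label{as:fourth}
The function $f$ is convex, $e^{-f}$ is integrable, and $\EE_\pi|x|^4\le\bar Ud^2$.
\end{assumption}

\begin{theorem}\label{thm:general}
Let Assumptions~\ref{as:smooth} and~\ref{as:fourth} hold, and treat $L$ and $\bar U$ as constants. Let $0<\epsilon\le1$ and $\lambda=\epsilon^2/(\bar Ud^2)$. With suitable parameters, SVR-HMC on the components $f_i+\lambda|x|^2/2$ attains $\cW_2(P(x_K),\pi)\le\epsilon$ with
\[
\tilde O\Big(n+\frac{d^{9/2}}{\epsilon^5}+\frac{d^3n^{2/3}}{\epsilon^{10/3}}\Big)
\]
component gradients.
\end{theorem}

The saving over the original estimate arises because \eqref{eq:complexity} allows $\bar w=O(\sqrt d)$ here, whereas $\sqrt{U_v}$ is at least $\sqrt{d/\lambda}$.

\section{Conclusions and Future Work}

The error inequality for SVR-HMC implies the stability of the algorithm. This shortens the convergence proof and makes it uniform in time and in the epoch length. We have not optimized the dependence on $\kappa$. It would be interesting to find an equally short argument for biased gradient estimators, whose noise is no longer orthogonal to the rest of the error.

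\appendix

\section{Proof of Main Theory}\label{app:main}

We begin with the coupling. Since $\nabla f$ is Lipschitz, \eqref{eq:sde} has a unique strong solution. Start it from $\pi\otimes N(0,uI_d)$, independently of $B$. Then $(X_t,V_t)$ has this law for every $t$ \citep[Proposition~6.1]{pavliotis2014}.\footnote{The reference treats smooth $f$. Mollifying $f$ with a symmetric kernel changes $f$ and $\nabla f$ by uniformly small amounts, so Gronwall's inequality extends the invariance to our setting.} For $t\in[k\eta,(k+1)\eta]$ let $N^k_t=2\sqrt u\int_{k\eta}^te^{-2(t-s)}\dd B_s$, and drive the algorithm with
\[
\epsilon_k^x=\int_{k\eta}^{(k+1)\eta}N^k_t\dd t=\sqrt u\int_{k\eta}^{(k+1)\eta}\big(1-e^{-2((k+1)\eta-s)}\big)\dd B_s,\qquad\epsilon_k^v=N^k_{(k+1)\eta}.
\]
These pairs are independent and Gaussian. By It\^o's isometry they have covariance $\Sigma\otimes I_d$, with $\Sigma$ as in \eqref{eq:cov}. The isometry also gives $\|N_t^k\|^2\le ud\le w_0^2$, so $\|\epsilon_k^x\|\le\eta w_0$. The indices $i_k$ are drawn independently of $(X_0,V_0,B)$.

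Next we change coordinates. Put $z_k=(x_k,x_k+v_k)$ and $Z_t=(X_t,X_t+V_t)$. For $z=(x,y)$ define
\[
F(z)=(1-\eta)z+\eta\,\Phi(z),\qquad\Phi(x,y)=\big(y,\;x-u\nabla f(x)\big).
\]
Thus $\Phi$ takes a gradient step in one block and swaps the two blocks. The update \eqref{eq:alg} becomes
\begin{align}\label{eq:z}
z_{k+1}=F(z_k)+\xi_k+\zeta_k,\qquad\xi_k=(\epsilon_k^x,\;\epsilon_k^x+\epsilon_k^v),\qquad\zeta_k=\big(0,\;\eta u(\nabla f(x_k)-g_k)\big).
\end{align}

\subsection{Proof of Theorem \ref{thm:main}}

We use three lemmas, proved in Appendix~\ref{app:lemmas} under the hypotheses of the theorem. Write $h=\eta/(2\kappa)$. The first lemma collects standard facts about the target; for the last inequality see also \citet{durmus2019}.

\begin{lemma}\label{lem:moments}
If $X\sim\pi$, then $\|u\nabla f(X)\|\le\|X\|$ and $\sqrt{d/L}\le\|X\|\le\sqrt{d/\mu}+|x^*|$.
\end{lemma}

By stationarity and \eqref{eq:w0}, it follows that
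\begin{align}\label{eq:stat}
\|X_t\|,\ \|V_t\|,\ \|u\nabla f(X_t)\|\le w_0\qquad\text{for all }t\ge0 .
\end{align}
The second lemma says that the noiseless step contracts.

\begin{lemma}\label{lem:contract}
The map $F$ is $(1-h+\eta h)$-Lipschitz.
\end{lemma}

The third says that the stationary diffusion nearly satisfies \eqref{eq:z} with exact gradients.

\begin{lemma}\label{lem:residual}
We have $Z_{(k+1)\eta}=F(Z_{k\eta})+\xi_k+r_k$ with $\|r_k\|\le\frac52\eta^2w_0$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $w_k=\|z_k-Z_{k\eta}\|$, which agrees with \eqref{eq:w0} at $k=0$. Since $X_{K\eta}\sim\pi$, we have $\cW_2(P(x_K),\pi)\le w_K$. Set
\[
M=\max_{k\le K}w_k,\qquad S=\max_{k\le K}\|x_k-\tilde x_k\| .
\]
Both are finite, because the gradients are Lipschitz and the noise is Gaussian.

\medskip
\noindent\textbf{Step 1: the error inequality.}
Let $k<K$. By \eqref{eq:z} and Lemma~\ref{lem:residual},
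\[
z_{k+1}-Z_{(k+1)\eta}=\big[F(z_k)-F(Z_{k\eta})-r_k\big]+\zeta_k .
\]
Condition on $(X_0,V_0,B)$ and on $i_0,\dots,i_{k-1}$. The bracket is then fixed, and $g_k-\nabla f(x_k)$ equals $\nabla f_{i_k}(x_k)-\nabla f_{i_k}(\tilde x_k)$ minus its conditional mean. Hence $\zeta_k$ is orthogonal to the bracket in $L^2$, and $\|\zeta_k\|\le\eta uL\|x_k-\tilde x_k\|\le\eta S$. Define
\[
a=\eta M+5\kappa\eta w_0,\qquad b=1.01\sqrt{\kappa\eta}\,S .
\]
By Lemmas~\ref{lem:contract} and~\ref{lem:residual}, the bracket has $L^2$ norm at most
\[
(1-h)w_k+\eta hM+\tfrac52\eta^2w_0=(1-h)w_k+ha .
\]
Since $h\le1/50$, we have $1-(1-h)^2\ge0.99\,\eta/\kappa$, and so $\eta^2S^2\le(1-(1-h)^2)b^2$. Therefore
\[
w_{k+1}^2\le\big((1-h)w_k+ha\big)^2+\big(1-(1-h)^2\big)b^2 .
\]
We claim that
\begin{align}\label{eq:key}
w_k\le(1-h)^kw_0+a+b\qquad\text{for }0\le k\le K .
\end{align}
This is clear for $k=0$. If it holds for some $k<K$, then with $c=(1-h)^{k+1}w_0+a$,
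\[
w_{k+1}^2\le\big(c+(1-h)b\big)^2+\big(1-(1-h)^2\big)b^2=c^2+2(1-h)cb+b^2\le(c+b)^2,
\]
so it holds for $k+1$.

\medskip
\noindent\textbf{Step 2: stability.}
By \eqref{eq:stat}, $\|x_k\|\le M+w_0$ for all $k\le K$. Snapshots are iterates, so $S\le2(M+w_0)$. Take the maximum over $k$ in \eqref{eq:key} and use $\eta\le\kappa\eta\le1/25$ to get
\[
M\le w_0+(0.04M+0.2w_0)+0.404(M+w_0)=0.444M+1.604w_0 .
\]
Hence $M\le3w_0$.

\medskip
\noindent\textbf{Step 3: accuracy.}
The vector $v_k-V_{k\eta}$ is the difference of the two blocks of $z_k-Z_{k\eta}$, so $\|v_k\|\le w_0+\sqrt2M$. Thus, for $k<K$,
\[
\|x_{k+1}-x_k\|\le\eta\|v_k\|+\|\epsilon_k^x\|\le(2+3\sqrt2)\eta w_0 .
\]
An iterate is fewer than $m$ steps from its snapshot, so $S\le(2+3\sqrt2)m\eta w_0$. We now have $a\le8\kappa\eta w_0$ and $b\le7\sqrt\kappa\,m\eta^{3/2}w_0$. Inequality \eqref{eq:key} at $k=K$ gives \eqref{eq:main}.

\medskip
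It remains to compare constants. Lemma~\ref{lem:moments} and the inequality $2(s+t)^2\le6s^2+3t^2$ give
\[
w_0^2\le6d/\mu+3|x^*|^2+d/L\le U_v/13 .
\]
Hence $4\sqrt{D_2}\ge52w_0\ge8w_0$ and $2\sqrt{D_3}\ge2\sqrt{13}\,w_0\ge7w_0$, so \eqref{eq:main} implies \eqref{eq:zxg}.
\end{proof}

\subsection{Proof of Corollary \ref{cor:complexity}}

\begin{proof}
Since $\epsilon\le\bar w$, we have $\eta\le1/(25\kappa)$. Each of the three terms in \eqref{eq:main} is at most $\epsilon/3$. The algorithm evaluates at most $2K+n\lceil K/n\rceil\le n+3K$ component gradients, and
\[
\kappa/\eta\le25\kappa^2\bar w/\epsilon+\kappa^{4/3}(21n\bar w/\epsilon)^{2/3}.
\]
This proves \eqref{eq:complexity}. Finally, \eqref{eq:w0} and Lemma~\ref{lem:moments} give $w_0\le\sqrt3\|X\|\le\sqrt3(\sqrt{d/\mu}+R)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:general}}

Here, and only here, we use Talagrand's inequality \citep{otto2000,bobkov2000}. It states that if $\bar\pi\propto e^{-\bar f}$ with $\bar f$ $\lambda$-strongly convex, then $\cW_2^2(\nu,\bar\pi)\le(2/\lambda)\,\mathrm{KL}(\nu\,|\,\bar\pi)$ for every probability measure $\nu$.

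\begin{proof}
Let $\varphi(x)=\lambda|x|^2/2$ and $\bar\pi\propto e^{-f-\varphi}$. As in \citet{dalalyan2017}, the inequalities $\log t\le t-1$ and $e^{-\varphi}\le1-\varphi+\varphi^2/2$ give
\[
\mathrm{KL}(\pi\,|\,\bar\pi)=\EE_\pi\varphi+\log\EE_\pi e^{-\varphi}\le\tfrac12\EE_\pi\varphi^2\le\lambda^2\bar Ud^2/8 .
\]
Hence $\cW_2(\pi,\bar\pi)\le\epsilon/2$. By the triangle inequality, $\bar X\sim\bar\pi$ satisfies $\|\bar X\|\le\bar U^{1/4}\sqrt d+\epsilon/2$. By Lemma~\ref{lem:moments}, the initial error of the regularized problem is at most $\bar w=\sqrt3(\bar U^{1/4}\sqrt d+1)$. Its condition number is $(L+\lambda)/\lambda=O(d^2/\epsilon^2)$. Apply Corollary~\ref{cor:complexity} to $\bar\pi$ with accuracy $\epsilon/2$. Then $\cW_2(P(x_K),\pi)\le\epsilon$, and \eqref{eq:complexity} is the stated count.
\end{proof}

\section{Proof of Technical Lemmas}\label{app:lemmas}

\subsection{Proof of Lemma \ref{lem:moments}}

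\begin{proof}
The function $e^{-f}$ is $C^1$ with Gaussian decay, and $\nabla f$ grows at most linearly. Integration by parts therefore gives $\EE\nabla f(X)=0$ and $\EE\la\nabla f(X),X-y\ra=d$ for every $y\in\RR^d$. The first identity implies
\[
\|\nabla f(X)\|\le\|\nabla f(X)-\nabla f(0)\|\le L\|X\| .
\]
The second, with $y=0$, then yields $d\le L\|X\|^2$. With $y=x^*$, strong convexity yields $\mu\|X-x^*\|^2\le d$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:contract}}

\begin{proof}
The gradient step $x\mapsto x-\nabla f(x)/L$ is $(1-1/\kappa)$-Lipschitz. Indeed, for $f\in C^2$ its Jacobian is symmetric with spectrum in $[0,1-1/\kappa]$, and the general case follows by mollification. So if $\Delta=z-z'=(\Delta_1,\Delta_2)$, then $\Delta'=\Phi(z)-\Phi(z')=(\Delta_2,\Delta_3)$ with $|\Delta_3|\le(1-1/\kappa)|\Delta_1|$. Hence $|\Delta'|\le|\Delta|$ and
\[
\la\Delta,\Delta'\ra\le\Big(2-\frac1\kappa\Big)|\Delta_1||\Delta_2|\le\Big(1-\frac1{2\kappa}\Big)|\Delta|^2 .
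\]
Expanding the square gives
\[
|F(z)-F(z')|^2=|(1-\eta)\Delta+\eta\Delta'|^2\le\Big(1-\frac{\eta(1-\eta)}\kappa\Big)|\Delta|^2\le\big(1-h(1-\eta)\big)^2|\Delta|^2 .\qedhere
\]
\end{proof}

\subsection{Proof of Lemma \ref{lem:residual}}

\begin{proof}
By stationarity we may take $k=0$. Put $G_t=u\nabla f(X_t)$ and $Y_t=V_t-N_t^0$. The Brownian terms cancel in $Y$, so $\dot Y_t=-2Y_t-G_t$ and $Y_0=V_0$. By \eqref{eq:stat},
\begin{align*}
\|Y_t-V_0\|&=\Big\|(e^{-2t}-1)V_0-\int_0^te^{-2(t-s)}G_s\dd s\Big\|\le3tw_0,\\
\|G_t-G_0\|&\le\|X_t-X_0\|\le\int_0^t\|V_s\|\dd s\le tw_0 .
\end{align*}
Hence $p=\int_0^\eta(Y_t-V_0)\dd t$ and $q=\int_0^\eta(G_t-G_0)\dd t$ satisfy $\|p\|\le\frac32\eta^2w_0$ and $\|q\|\le\frac12\eta^2w_0$. Integrating $\dot X_t=Y_t+N_t^0$ and the equation for $Y$ gives
\[
X_\eta=X_0+\eta V_0+\epsilon_0^x+p,\qquad V_\eta=V_0-2\eta V_0-\eta G_0+\epsilon_0^v-2p-q .
\]
In the coordinates $(x,x+v)$ this says that $r_0=(p,-p-q)$. Therefore
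\[
\|r_0\|\le\sqrt{(3/2)^2+2^2}\;\eta^2w_0=\tfrac52\eta^2w_0 .\qedhere
\]
\end{proof}

\end{document}
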